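\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fD}{\mathfrak{D}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A third moment theorem for increasing supermodular functions of independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ be a standardized function of finitely or infinitely many independent real random variables. Suppose that $F$ has a third moment, is increasing, and is either supermodular or submodular. We prove that its Kolmogorov distance to the normal law is at most an absolute constant times the sum of $|E[F^3]|$ and a generalized Lyapunov ratio. Nothing is assumed about the degree of $F$ or its range of dependence. For increasing supermodular functions of a Poisson process, or of Bernoulli variables with parameters at most a fixed $p<1/2$, the skewness alone gives a Berry--Esseen bound. For these two classes, assuming only a finite variance, we also determine the Kolmogorov distance up to logarithmic factors, give necessary and sufficient conditions for the central limit theorem, and show that componentwise asymptotic normality implies joint asymptotic normality. In the Poisson case the central limit theorem holds if and only if $E[F|F|]\to0$.
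\end{abstract}
\noindent\emph{Keywords:} Stein's method, Third moment theorem, Supermodular functions, Kolmogorov distance, Lindeberg--Feller theorem.\\
\emph{2020 Mathematics Subject Classification:} 60F05, 60E15, 60C05.

\section{Introduction}

Normal convergence in a fixed Wiener chaos is completely understood. A standardized sequence is asymptotically normal exactly when its fourth moments tend to $3$ \cite{NuP}, and exactly when the norm of its Malliavin derivative becomes constant \cite{NOL}. Its cumulants give the rate \cite{NoP}, and componentwise convergence implies joint convergence \cite{PT}. Parts of this theory have been carried over to degenerate $U$-statistics \cite{dJ,Dob}, Poisson integrals \cite{LP13,DP} and subgraph counts \cite{BDM,MNS}. All these results concern polynomials of bounded degree.

For a general function $F=F(X_1,X_2,\ldots)$ of independent random variables, Stein's method provides sufficient conditions. Chatterjee \cite{Cha} treated finitely many variables. Dung \cite{Dung} treated infinite sequences by means of the operators $\fD_iF=F-E_i[F]$, where $E_i$ integrates out $X_i$, and the filtration $\cF_i=\sigma(X_1,\ldots,X_i)$. If $F$ is \emph{standardized}, meaning $E[F]=0$ and $E[F^2]=1$, his bound on the Wasserstein distance to a standard normal variable $N$ is
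\begin{equation}\label{dung}
d_W(F,N)\le \sqrt{2/\pi}\,E|Z-1|+2\cL_3(F),
\end{equation}
where
$$Z=\sum_i\fD_iF\,E[\fD_iF|\cF_i],\qquad \cL_3(F)=\sum_iE|\fD_iF|^3 .$$
The known bounds on the Kolmogorov distance $d_K$ contain further terms; see \cite{Dung,LP17,PS22} and, on Poisson space, \cite{Tra,TY}. To apply a bound such as (\ref{dung}) one has to prove that $Z$ is concentrated. The bound does not say whether this is necessary, or whether it can be read from the moments of $F$.

We answer both questions for a class defined by signs rather than by degree. Let $\cS$ consist of the square integrable functions that are increasing and supermodular, that is, whose first differences and mixed second differences are nonnegative. It contains all independent sums and all polynomials with nonnegative coefficients in nonnegative variables, provided their variance is finite. Theorem \ref{thmK} states that every standardized $F\in\cS\cap L^3$ satisfies
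\begin{equation}\label{intro1}
d_K(F,N)\le C\big(|E[F^3]|+\cL_3(F)\big)
\end{equation}
with an absolute constant $C$. The same holds for increasing submodular functions. For sums, (\ref{intro1}) is the Berry--Esseen theorem. If $F\in\cS\cap L^3$ and the $X_i$ are Bernoulli variables with parameters at most $p<1/2$, Theorem \ref{thmB} removes the second term:
\begin{equation}\label{intro2}
d_K(F,N)\le \frac{C}{1-2p}\,E[F^3].
\end{equation}
For increasing supermodular Poisson functionals it gives $d_K(F,N)\le CE[F^3]$.

We then drop the third moment. For standardized $F\in\cS$ with the same Bernoulli inputs, Theorem \ref{thm2} gives
\begin{equation}\label{intro3}
\frac{c_p\,\delta}{\log(e+1/\delta)}\le d_K(F,N)\le C\delta\log^{3/2}(e+1/\delta),
\end{equation}
where $\delta$ is the sum of $|E[F|F|]|$ and a Lindeberg term. In the Poisson case, and when $p\le1/200$, one may take simply $\delta=E[F|F|]$. For Bernoulli inputs with fixed $p<1/2$ we deduce that the central limit theorem holds in $\cS$ if and only if the Lindeberg term and $E|Z-1|$ tend to zero. For these inputs and in the Poisson case, componentwise convergence implies joint convergence (Theorem \ref{thmJ}). Thus each of the four theorems recalled at the start has a counterpart in which the degree plays no role.

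Third moment criteria have been found before for particular quadratic statistics: variations of stationary Gaussian sequences \cite{NV} and monochromatic edge counts \cite{Ath}. The closest result to (\ref{intro2}) and (\ref{intro3}) that we know is due to Bhattacharya, Das and Mukherjee \cite{BDM}. They count copies of a fixed connected graph when vertices are sampled with probability $p\le1/20$. They bound $d_W$ by the square root of the fourth cumulant and characterize normal convergence by truncated fourth moments. Their statistics belong to $\cS$.

Our proof starts from a one-sided form of the covariance formula of \cite{DH,Dung}. For $F\in\cS$ it yields a Stein kernel that is an increasing function of $X$, and whose covariance with $F$ is determined by the skewness and a Lyapunov term. Newman's comparison of covariances \cite{New} then gives the Wasserstein bound at once. The main work is to reach $d_K$ without losing a square root. We do this with a differential equation for characteristic functions, in the spirit of Tikhomirov \cite{Tik}, whose integrating factor is built from the whole random kernel. Interpolation towards a normal law with random variance, which we use in Lemma \ref{conc}, appears on Wiener space in \cite{NNP}.

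Section 2 constructs the kernel. Section 3 proves (\ref{intro1}) and (\ref{intro2}) and applies the method to polynomials. Section 4 contains the results that need only two moments. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$.

\section{Covariance formula with a monotone kernel}

Let $X=(X_1,X_2,\ldots)$ be independent real random variables and let $X'$ be an independent copy of $X$. For $G=G(X)$, we obtain $T_iG$ by substituting $X_i'$ for $X_i$, and we put $\Delta_iG=G-T_iG$. The operator $E_i'$ integrates out $X_i'$, so that $\fD_iG=E_i'[\Delta_iG]$.

\begin{defn}
A random variable $F=F(X)\in L^2$ belongs to $\cS$ if, almost surely and for all $i\ne j$,
\begin{equation}\label{class}
(X_i-X_i')\Delta_iF\ge0,\qquad (X_i-X_i')(X_j-X_j')\Delta_i\Delta_jF\ge0 .
\end{equation}
Let $\eta$ be a Poisson process on a standard Borel space with a diffuse $\sigma$-finite intensity $\nu$, and write $D_xF=F(\eta+\delta_x)-F(\eta)$. A functional $F=F(\eta)\in L^2$ belongs to $\cS_\eta$ if $D_xF\ge0$ and $D_xD_yF\ge0$ almost surely for almost all $x,y$.
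\end{defn}

Subject to square integrability, $\cS$ is closed under sums and under composition with increasing convex functions. It therefore includes the scan statistics $\sum_if_i(X_i+\cdots+X_{i+m-1})$ with increasing convex $f_i$. The class $\cS_\eta$ includes the square integrable sums of $U$-statistics with nonnegative kernels, of any orders.

\begin{rem}\label{sub}
If the second inequality in (\ref{class}) is reversed, $F$ is increasing and \emph{submodular}. Then $-F$ belongs to $\cS$ as a function of $-X$. Hence the results below that allow arbitrary laws for the $X_i$ apply to $-F$.
\end{rem}

\begin{defn}
For $F\in\cS$ put $M_i=E[F|\cF_i]$ and $U_i=(\Delta_iM_i)_+=\ind_{\{X_i>X_i'\}}\Delta_iM_i$. The \emph{kernel} of $F$ and its total mass are
$$K(t)=\sum_iE_i'\big[U_i\ind_{\{\Delta_iF>t\}}\big]\quad(t>0),\qquad W=\int_0^\infty K(t)\,dt=\sum_iE_i'[U_i\Delta_iF].$$
Its Lyapunov and Lindeberg terms are
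$$\ell=\frac12\sum_iE[U_i(\Delta_iF)^2],\qquad \lambda=\sum_iE[U_i\,\Delta_iF\,(\Delta_iF\wedge1)].$$
We write $W(F)$, $\lambda(F)$ and so on when $F$ has to be specified.
\end{defn}

We call $F$ \emph{elementary} if it is a function of finitely many independent variables, each with finitely many values. We repeatedly use Harris's inequality \cite{Har}: two increasing functions of independent variables have nonnegative covariance. The word increasing is always meant in the weak sense.

\begin{prop}\label{basic}
Let $F\in\cS$.

(i) For every $G=G(X)\in L^2$,
\begin{equation}\label{cov}
\Cov(F,G)=\sum_iE[U_i\Delta_iG].
\end{equation}
In particular, $E[W]=\Var(F)$.

(ii) $E\int_0^\infty tK(t)\,dt=\ell$ and $E\int_0^\infty(t\wedge1)K(t)\,dt\le\lambda\le2\ell\le4\cL_3(F)$.

(iii) If $F$ is elementary, then $(\Delta_iF)_+$ and $U_i$ are increasing functions of $X$ for every value of $X_i'$. Consequently each $K(t)$ is increasing in $X$.
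\end{prop}

\begin{proof}
$(i)$ The covariance formula of \cite{DH} and \cite[Theorem 2.1]{Dung} reads $\Cov(F,G)=\sum_iE[\fD_iG\,\fD_iM_i]$. Its $i$th term is $\frac12E[\Delta_iG\,\Delta_iM_i]$. Exchanging $X_i$ and $X_i'$ shows that this equals $E[U_i\Delta_iG]$.

$(ii)$ The identity and the first two inequalities follow from the definitions. By the inequalities of H\"older and Jensen, $2\ell\le\frac12\sum_iE|\Delta_iF|^3$, and $\|\Delta_iF\|_3\le2\|\fD_iF\|_3$.

$(iii)$ The function $(\Delta_iF)_+=\ind_{\{X_i>X_i'\}}\Delta_iF$ increases in $X_i$ by the first condition in (\ref{class}), and in the other coordinates by the second. Integrating out $X_{i+1},X_{i+2},\ldots$ gives $U_i$.
\end{proof}

\begin{lem}\label{red}
(i) Let $F\in\cS$. There are elementary $F^{(k)}\in\cS$ converging to $F$ in $L^2$, and in $L^3$ if $F\in L^3$, such that
$$\cL_3(F^{(k)})\le\cL_3(F),\qquad \lambda(F^{(k)})\to\lambda(F),\qquad W(F^{(k)})\to W(F)\ \text{ in }L^1 .$$
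For Bernoulli inputs one can take $F^{(k)}=M_k$, and then $Z(F^{(k)})\to Z(F)$ in $L^1$.

(ii) Every $F\in\cS_\eta$ is a limit in $L^2$, and in $L^3$ if $F\in L^3$, of elementary members of $\cS$ whose inputs are Bernoulli variables with parameters tending uniformly to zero.
\end{lem}

\begin{proof}
$(i)$ Clip $X_1,\ldots,X_k$ to $[-k,k]$ and round them down to multiples of $2^{-k}$. Let $F^{(k)}$ be the conditional expectation of $F$ given the rounded variables. Averaging over cells preserves (\ref{class}). Martingale convergence gives $F^{(k)}\to F$, and Jensen's inequality gives the bound on $\cL_3$.

For each $i$, the nonnegative variable $U_i\Delta_iF$ formed from $F^{(k)}$ converges in $L^1$ to the one formed from $F$. The sums over $i$ of the expectations are the variances, and these converge. Hence the convergence holds in $\ell^1(L^1)$, which proves the claims about $W$ and $\lambda$. For Bernoulli inputs the summands of $Z$ are nonnegative and the same argument applies.

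$(ii)$ We may identify the underlying space with an interval starting at $0$, equipped with Lebesgue measure. Condition on the variables $X_J=\ind_{\{\eta(J)>0\}}$, where $J$ runs over the dyadic intervals of length $2^{-k}$ in $[0,k)$. These $\sigma$-fields increase, and they generate $\sigma(\eta)$ because $\eta$ is simple. The conditional expectation is the average of
$$F\Big(\eta|_{[k,\infty)}+\sum_JX_J\xi_J\Big)$$
with the $X_J$ held fixed, where the $\xi_J$ are independent copies of the $\eta|_J$ conditioned to be nonempty. Add the points of the $\xi_J$ one at a time. This expresses the first and second differences in the $X_J$ as sums of values of $D_xF$ and $D_xD_yF$. The laws of their arguments are absolutely continuous with respect to $P_\eta\otimes\nu$ and $P_\eta\otimes\nu^2$, so these values are nonnegative.
\end{proof}

The distances $d_W(\cdot,N)$ and $d_K(\cdot,N)$ are continuous under $L^2$ convergence. After standardizing the approximations, we may therefore prove all our theorems for elementary $F$. The following weighted identity is the basic tool.

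\begin{thm}\label{ident}
Let $F\in\cS$ be elementary and centered. For $f\in C^1$,
\begin{equation}\label{stein}
E[Ff(F)]=E\int_0^\infty f'(F-t)K(t)\,dt .
\end{equation}
Let $G=G(X)$ be complex and $H=H(X)$ real, with $|\Delta_iG|\le\Delta_iH$ on $\{X_i>X_i'\}$ for all $i$. Put $\widehat K(r)=\int_0^\infty e^{-\ii rt}K(t)\,dt$. Then
\begin{equation}\label{weight}
\Big|E\big[(\ii F+r\widehat K(r))e^{\ii rF}G\big]\Big|\le\Cov(F,H),\qquad r\in\mathbb R .
\end{equation}
\end{thm}

\begin{proof}
We have
$$\Delta_i(f(F)G)=G\int_0^{\Delta_iF}f'(F-t)\,dt+f(T_iF)\Delta_iG .$$
Inserting this in (\ref{cov}) gives
$$E[Ff(F)G]=E\Big[G\int_0^\infty f'(F-t)K(t)\,dt\Big]+\sum_iE[U_if(T_iF)\Delta_iG].$$
The choice $G=1$ proves (\ref{stein}). For $f(x)=\ii e^{\ii rx}$, the last sum has modulus at most $\sum_iE[U_i\Delta_iH]=\Cov(F,H)$.
\end{proof}

\section{Stein's method and the third moment}

In this section $F$ is standardized unless stated otherwise, and $\kappa=E[F^3]$.

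\subsection{Wasserstein distance}

Recall that $d_W(F,N)$ is the supremum of $|E[h(F)]-E[h(N)]|$ over $1$-Lipschitz functions $h$. For such $h$, the function
\begin{equation}\label{sol}
f(x)=e^{x^2/2}\int_x^\infty\big(h(y)-E[h(N)]\big)e^{-y^2/2}dy
\end{equation}
solves $xf-f'=h-E[h(N)]$ and satisfies $\|f'\|_\infty\le1$ and $\|f''\|_\infty\le2$; see \cite[Lemma 2.4]{CGS}.

Let $F\in\cS$ be elementary. Since $E[W]=1$, identity (\ref{stein}) can be written as
\begin{equation}\label{split}
E[Ff(F)-f'(F)]=\Cov(f'(F),W)-E\int_0^\infty\big(f'(F)-f'(F-t)\big)K(t)\,dt .
\end{equation}
Taking $f(x)=x^2/2$, we find
\begin{equation}\label{gamma}
\Cov(F,W)=\kappa/2+\ell .
\end{equation}
If two Lipschitz functions satisfy $|\rho_1'|\le\rho_2'$, then $\rho_2(F)\pm\rho_1(F)$ is increasing in $X$. Harris's inequality gives Newman's comparison
\begin{equation}\label{newman}
|\Cov(\rho_1(F),W)|\le\Cov(\rho_2(F),W).
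\end{equation}

\begin{thm}\label{thmW}
Every standardized $F\in\cS\cap L^3$ satisfies $d_W(F,N)\le\kappa+8\cL_3(F)$. If $F$ is elementary, then $d_W(F,N)\le\kappa+4\ell$.
\end{thm}

\begin{proof}
For elementary $F$, (\ref{split})--(\ref{newman}) yield
\begin{equation}\label{smooth}
|E[Ff(F)-f'(F)]|\le\|f''\|_\infty\big(\Cov(F,W)+\ell\big)=\tfrac12\|f''\|_\infty(\kappa+4\ell).
\end{equation}
Apply this to (\ref{sol}), and then use $\ell\le2\cL_3(F)$ and Lemma \ref{red}.
\end{proof}

\subsection{Kolmogorov distance}

We turn to $d_K(F,N)=\sup_x|P(F\le x)-P(N\le x)|$. The estimates are formulated with truncated quantities so that they can be used again in Section 4. For elementary $F\in\cS$ put
$$\gamma=\sup_\phi\Cov(F,\phi(W)),\qquad \varepsilon=d_W(F,N)+\lambda+\gamma>0,$$
where $\phi$ runs over the increasing $1$-Lipschitz maps from $[0,\infty)$ to $[0,1]$. Let
$$\Psi(y)=e^{-y/2}-1+y/2,\qquad\text{so that}\quad\Psi(y)\ge c\min(y^2,|y|).$$
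We first show that every part of the kernel is concentrated.

\begin{lem}\label{conc}
Let $F\in\cS$ be elementary and standardized. For a measurable $w:(0,\infty)\to[0,1]$ put $W_w=\int_0^\infty w(t)K(t)\,dt$. Then
$$E\big[\Psi(W_w-E[W_w])\big]\le E[\Psi(W-1)]\le4\varepsilon .$$
\end{lem}

\begin{proof}
For $0\le r\le1$ let $G_r=e^{-(1-r^2)W/2}$ and $v(r)=E[e^{\ii rF}G_r]$. Then $v'(r)=E[(\ii F+rW)e^{\ii rF}G_r]$. By (\ref{weight}) with $H=1-G_r$,
$$|v'(r)|\le\gamma+E|W-\widehat K(r)|\le\gamma+2\lambda .$$
Also $|v(1)-e^{-1/2}|\le d_W(F,N)$. Therefore
$$E[\Psi(W-1)]=e^{1/2}\big(v(0)-e^{-1/2}\big)\le4\varepsilon .$$
Both terms of $W=W_w+W_{1-w}$ are increasing in $X$. The inequalities of Harris and Jensen give
$$E[e^{-(W-1)/2}]\ge E[e^{-(W_w-EW_w)/2}]\,E[e^{-(W_{1-w}-EW_{1-w})/2}]\ge E[e^{-(W_w-EW_w)/2}],$$
which is the first assertion.
\end{proof}

\begin{prop}\label{master}
If $F\in\cS$ is elementary and standardized, then $d_K(F,N)\le C\varepsilon$.
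\end{prop}

\begin{proof}
We may assume that $\varepsilon$ is smaller than a suitable absolute constant. Put $\tau=1/(16\varepsilon)\ge2$.

\smallskip\noindent{\it Step 1. A cutoff.} Let $w(t)=\min(1,\tau t/2)$ and $Y=W-2W_w$. Since $\cos(rt)\ge1-2w(t)$ for $|r|\le\tau$, we have
\begin{equation}\label{real}
\operatorname{Re}\widehat K(r)\ge Y,\qquad |r|\le\tau .
\end{equation}
Define
$$\chi=\min\{1,\,(4Y-1)_+,\,(3-W)_+\}.$$
On $\{\chi>0\}$ we have $1/4<Y\le W<3$. As $E[W_w]\le\tau\lambda/2\le1/32$, Lemma \ref{conc} gives
\begin{equation}\label{bad}
P(\chi<1)\le P(|W-1|>1/4)+P(W_w>1/8)\le C\varepsilon .
\end{equation}

\smallskip\noindent{\it Step 2. A random integrating factor.} Fix $0<s\le\tau$. For $0\le r\le s$ put
$$a=\frac{s^2-r^2}2,\qquad J_r=\int_r^su\widehat K(u)\,du,\qquad G_r=\chi e^{-J_r}.$$
By (\ref{real}), $\operatorname{Re}J_r\ge a/4$ on $\{\chi>0\}$. We claim that on $\{X_i>X_i'\}$,
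\begin{equation}\label{lip}
|\Delta_iG_r|\le(4+a)e^{-a/4}\Delta_i(W\wedge3).
\end{equation}
On this event $\Delta_iK(t)\ge0$ for all $t$, so $\int_0^\infty|\Delta_iK(t)|\,dt=\Delta_iW$. It follows that $|\Delta_iY|\le\Delta_iW$ and $|\Delta_iJ_r|\le a\Delta_iW$. Moreover,
$$|\Delta_i\chi|\le4\Delta_i(W\wedge3).$$
This is clear if $W\le3$. If $W>3$, then $\chi=0$ and $T_i\chi\le(3-T_iW)_+=\Delta_i(W\wedge3)$.

If one of $\chi$ and $T_i\chi$ vanishes, then $|\Delta_iG_r|\le e^{-a/4}|\Delta_i\chi|$. If neither vanishes, then $W<3$ and both $J_r$ and $T_iJ_r$ lie in the half-plane $\operatorname{Re}z\ge a/4$. In that case $|\Delta_iG_r|\le e^{-a/4}(|\Delta_i\chi|+|\Delta_iJ_r|)$. This proves (\ref{lip}).

Since $\Cov(F,W\wedge3)\le3\gamma$, Theorem \ref{ident} now gives
$$\Big|\frac d{dr}E[e^{\ii rF}G_r]\Big|=\Big|E\big[(\ii F+r\widehat K(r))e^{\ii rF}G_r\big]\Big|\le3\gamma(4+a)e^{-a/4}\le C\varepsilon e^{-s(s-r)/16}.$$
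Integrating over $[0,s]$, we obtain
\begin{equation}\label{cf1}
\big|E[\chi e^{\ii sF}]-E[\chi e^{-J_0}]\big|\le C\varepsilon\min(s,1/s).
\end{equation}

\smallskip\noindent{\it Step 3. Smoothing.} We have $|\widehat K(u)-W|\le(2+u)\int_0^\infty(t\wedge1)K(t)\,dt$ for $u\ge0$. On $\{\chi>0\}$, both $\operatorname{Re}J_0$ and $s^2W/2$ are at least $s^2/8$. Hence
\begin{equation}\label{cf2}
E\big[\chi\,|e^{-J_0}-e^{-s^2W/2}|\big]\le(s^2+s^3)e^{-s^2/8}\lambda .
\end{equation}
For $z\ge1/4$, Taylor's formula at orders one and two gives
$$\Big|e^{-s^2z/2}-e^{-s^2/2}+\frac{s^2}2e^{-s^2/2}(z-1)\Big|\le C(s^2+s^4)e^{-s^2/8}\Psi(z-1).$$
We apply this with $z=W$, multiply by $\chi$ and take expectations. Lemma \ref{conc} controls the right side. For the linear term,
$$|E[\chi(W-1)]|=|E[(1-\chi)(W-1)]|\le P(\chi<1)+CE[\Psi(W-1)]\le C\varepsilon .$$
Together with (\ref{cf1}) and (\ref{cf2}), these estimates show that
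$$\big|E[\chi e^{\ii sF}]-E[\chi]e^{-s^2/2}\big|\le C\varepsilon\min(s,1/s),\qquad0<s\le\tau .$$
By (\ref{bad}) we have $E[\chi]\ge1/2$, and $dQ=\chi\,dP/E[\chi]$ is within $C\varepsilon$ of $P$ in total variation. Esseen's smoothing inequality \cite[XVI.3]{Fel} yields
$$\sup_x|Q(F\le x)-P(N\le x)|\le C\int_0^\tau\big|E_Q[e^{\ii sF}]-e^{-s^2/2}\big|\frac{ds}s+\frac C\tau\le C\varepsilon .$$
Replacing $Q$ by $P$ finishes the proof.
\end{proof}

Our first main result follows.

\begin{thm}\label{thmK}
Every standardized $F\in\cS\cap L^3$ satisfies
$$d_K(F,N)\le C\big(\kappa+8\cL_3(F)\big).$$
If $F$ is elementary, then $d_K(F,N)\le C(\kappa+4\ell)$. For an increasing submodular function, the first bound holds with $-\kappa$ in place of $\kappa$.
\end{thm}

\begin{proof}
Let $F$ be elementary. Since $W-\phi(W)$ is increasing in $X$, we have $\gamma\le\Cov(F,W)$. Hence $\lambda+\gamma\le2(\ell+\Cov(F,W))=\kappa+4\ell$ by (\ref{gamma}). Theorem \ref{thmW} then gives $\varepsilon\le2(\kappa+4\ell)$. Apply Proposition \ref{master}, Lemma \ref{red} and Remark \ref{sub}.
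\end{proof}

\begin{rem}
Neither condition in (\ref{class}) can be omitted. Let $S_n$ and $S_n'$ be independent standardized sums of $n$ Rademacher variables. Then $\tanh(S_n)$ is increasing and $S_nS_n'$ is supermodular. Both are symmetric and have $\cL_3\to0$, but their limits are not normal.
\end{rem}

\subsection{Bernoulli, Poisson and Gaussian inputs}

Suppose that $P(X_i=1)=p_i$ and $P(X_i=0)=q_i=1-p_i$, with $0<p_i<1$. Let $F_i^0$ and $F_i^1$ be the values of $F$ with $X_i$ set to $0$ and to $1$, and put
$$g_i=F_i^1-F_i^0,\qquad m_i=E[g_i|\cF_{i-1}],\qquad b_i=E[g_i].$$
For $F\in\cS$, the functions $g_i$ and $m_i$ are nonnegative, increasing and independent of $X_i$. We have $U_i=X_i(1-X_i')m_i$, and therefore
\begin{equation}\label{bern}
\begin{gathered}
W=\sum_iq_iX_ig_im_i,\qquad Z=\sum_i(X_i-p_i)^2g_im_i,\\
2\ell=\sum_ip_iq_iE[g_i^2m_i],\qquad \lambda=\sum_ip_iq_iE[g_im_i(g_i\wedge1)].
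\end{gathered}
\end{equation}

\begin{thm}\label{thmB}
Let $F\in L^3$ be standardized. In each of the following cases $\kappa\ge0$, and $d_W(F,N)+d_K(F,N)$ is at most the stated quantity.

(i) $C\big(\kappa+\sum_ip_iq_ib_i^3\big)$, if $F\in\cS$ has Bernoulli inputs with all $p_i\le1/2$.

(ii) $C\kappa/(1-2p)$, if $F\in\cS$ has Bernoulli inputs with all $p_i\le p<1/2$.

(iii) $C\kappa$, if $F\in\cS_\eta$.

(iv) $C\kappa$, if $F=\varphi(N_1,\ldots,N_d)$, where the $N_j$ are independent standard normal variables and $\varphi$ is increasing, supermodular and convex in each coordinate.
\end{thm}

\begin{proof}
In $(i)$ and $(ii)$ we may take $F$ elementary, and it suffices to bound $\ell$. Put $\alpha_i=E[g_i^2m_i]$ and $c_i=\Cov(F,g_im_i)\ge0$. From $F_i^1=E_i[F]+q_ig_i$ we get $E[FX_ig_im_i]=p_i(c_i+q_i\alpha_i)$. Thus (\ref{gamma}) and (\ref{bern}) give
\begin{equation}\label{kap}
\kappa=\sum_ip_iq_i\big(2c_i+(1-2p_i)\alpha_i\big).
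\end{equation}
This is nonnegative in both cases. In case $(ii)$ it shows that $2\ell\le\kappa/(1-2p)$.

For $(i)$, Jensen's inequality gives $b_i^3\le E[m_i^3]\le\alpha_i$. Young's inequality then gives $b_iE[m_i^2]\le\frac13b_i^3+\frac23\alpha_i$. Since $F_i^0$ is increasing,
$$c_i=\Cov(F_i^0+p_ig_i,\,g_im_i)\ge p_i\big(\alpha_i-b_iE[m_i^2]\big)\ge\frac{p_i}3(\alpha_i-b_i^3).$$
The bracket in (\ref{kap}) is therefore at least $(1-\frac43p_i)(\alpha_i-b_i^3)\ge\frac13(\alpha_i-b_i^3)$. Hence $2\ell\le3\kappa+\sum_ip_iq_ib_i^3$.

Part $(iii)$ follows from $(ii)$ and Lemma \ref{red}.

In $(iv)$, the Ornstein--Uhlenbeck semigroup $(P_t)$ preserves the assumptions and is continuous on $L^3$. We may thus suppose that $\varphi$ is smooth, with gradient in $L^3$ and nonnegative first and second partial derivatives. Write $N_j=n^{-1/2}\sum_{k\le n}N_{jk}$ with independent standard normal $N_{jk}$. As a function of the $N_{jk}$, $F$ belongs to $\cS$. The Gaussian Poincar\'e inequality in $L^3$ gives $\cL_3(F)\le Cn^{-1/2}\sum_jE|\partial_j\varphi|^3$. Let $n\to\infty$ in Theorems \ref{thmW} and \ref{thmK}.
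\end{proof}

\begin{cor}[Third moment theorem]
Let $F_n$ be as in case (ii) with $p$ fixed, or as in case (iii) or (iv). If $E[F_n^3]\to0$, then $F_n\Rightarrow N$. The converse holds when the $|F_n|^3$ are uniformly integrable.
\end{cor}

\begin{rem}
The binomial law shows that the order of the bound in $(ii)$, including the factor $(1-2p)^{-1}$, cannot be improved. In Zolotarev's distance $\zeta_3$, defined by test functions with $\|h'''\|_\infty\le1$, the skewness is the exact order for every $F$ in case $(ii)$:
$$\frac\kappa6\le\zeta_3(F,N)\le\frac{\kappa}{2(1-2p)}.$$
The lower bound comes from $h(x)=x^3/6$. For the upper bound, apply (\ref{smooth}) to the solution $f=\int_0^\infty e^{-t}P_th'\,dt$ of Stein's equation, which has $\|f''\|_\infty\le1/3$.
\end{rem}

\subsection{Applications to polynomials with nonnegative coefficients}

Let the $X_i$ be Bernoulli variables with arbitrary parameters in $(0,1)$. For a finite set $A$ write $X_A=\prod_{i\in A}X_i$. Call a triple of sets \emph{connected} if one of them meets the other two.

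\begin{prop}\label{poly}
Let $F=\sum_Aa_A(X_A-E[X_A])$ with all $a_A\ge0$. Suppose that the series converges in $L^2$ and that $\sigma^2=\Var(F)>0$. Then $d_K(F/\sigma,N)\le C\Theta/\sigma^3$, where
$$\Theta=\sum_{(A_1,A_2,A_3)\ \mathrm{connected}}a_{A_1}a_{A_2}a_{A_3}\Cov(X_{A_1},X_{A_2}X_{A_3}).$$
\end{prop}

\begin{proof}
The terms of $\Theta$ are nonnegative, so it is enough to treat finite sums. The joint cumulant of $X_{A_1},X_{A_2},X_{A_3}$ vanishes unless the triple is connected. It equals
$$\Cov(X_{A_1},X_{A_2}X_{A_3})-E[X_{A_2}]\Cov(X_{A_1},X_{A_3})-E[X_{A_3}]\Cov(X_{A_1},X_{A_2}),$$
and hence $E[F^3]\le\Theta$. Next,
$$2\ell(F)=\sum_{A_1,A_2,A_3}a_{A_1}a_{A_2}a_{A_3}\sum_iE\big[U_i(X_{A_1})\,\Delta_iX_{A_2}\,\Delta_iX_{A_3}\big].$$
Only $i\in A_1\cap A_2\cap A_3$ contributes. On $\{X_i>X_i'\}$ we have $0\le\Delta_iX_{A_2}\Delta_iX_{A_3}\le\Delta_i(X_{A_2}X_{A_3})$. Thus (\ref{cov}) gives $2\ell(F)\le\Theta$, and Theorem \ref{thmK} applies to $F/\sigma$.
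\end{proof}

Barbour, Karo\'nski and Ruci\'nski \cite{BKR} proved bounds of this type for Lipschitz test functions. For the number of copies of a fixed graph in $G(n,p)$, their rate was established in Kolmogorov distance by R\"ollin \cite{Rol} for triangles and by Privault and Serafin \cite{PS20} in general; see also \cite{ER}. The constants in those results depend on the graph. Proposition \ref{poly} has one constant for all host graphs, all nonnegative weights and patterns of all sizes.

\begin{exam}
Let all $p_i=p$, and consider the infinite weighted $m$-run
$$F=\sum_{i\ge1}a_i(X_i\cdots X_{i+m-1}-p^m),\qquad a_i\ge0,\quad\sum_ia_i^2=1 .$$
Three connected runs starting at $i$, $i+s$ and $i+s+t$ cover $m+s+t$ sites. H\"older's inequality gives $\Theta\le6p^m(1-p)^{-2}\sum_ia_i^3$, while $\sigma^2\ge p^m(1-p)$. Therefore
$$d_K(F/\sigma,N)\le C(1-p)^{-7/2}p^{-m/2}\sum_ia_i^3 .$$
The bounds for runs in \cite{Dung} allow signed weights and more general inputs, but contain $(\sum_ia_i^4)^{1/2}$ and an unspecified constant depending on $m$. For $n$ equal weights our bound is $C_p(np^m)^{-1/2}$, uniformly in $m$.
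\end{exam}

\section{Necessary and sufficient conditions under two moments}

\subsection{Two-sided bounds}

We now replace $x^3$ by $x|x|$. Let $R(x)=\int_0^\infty e^{-tx-t^2/2}dt$ be the Mills ratio, which satisfies $R'=xR-1$. Put
$$f_0(x)=|x|+R(|x|),\qquad \rho_0(x)=f_0'(x)=xR(|x|).$$
Then $xf_0-f_0'=x|x|$, $|\rho_0|\le1$ and $0<\rho_0'(x)=R''(|x|)\le2$. The function $R''$ decreases, and $R''(A)\ge cA^{-3}$ for $A\ge1$. For elementary standardized $F\in\cS$, (\ref{split}) gives
\begin{equation}\label{semi}
\big|E[F|F|]-\Cov(\rho_0(F),W)\big|\le2\lambda .
\end{equation}

The next lemma shows that, for Bernoulli inputs, the law of $F$ controls the Lindeberg term.

\begin{lem}\label{feller}
Let $F\in\cS$ be elementary and standardized, with Bernoulli inputs and all $p_i\le p\le1/2$. Let $\rho=f'$ be increasing, $B\ge2$, $L\ge1$ and $\alpha,\beta>0$. Suppose that for $t\ge0$,
$$\rho(x+t)-\rho(x)\le\beta(t\wedge L)\ \ (x\in\mathbb R),\qquad \rho(x+t)-\rho(x)\ge\alpha(t\wedge L)\ \ (|x|\le B).$$
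If $\theta=\frac\alpha2(1-2B^{-2})-p\beta$ is positive, then $E[Ff(F)-f'(F)]\ge\theta\lambda$.
\end{lem}

\begin{proof}
By (\ref{cov}) and Harris's inequality,
\begin{align*}
E[Ff(F)]&=\sum_ip_iq_i\int_0^\infty E\big[m_i\ind_{\{g_i>t\}}\rho(F_i^0+t)\big]dt\\
&\ge\sum_ip_iq_i\int_0^\infty E[m_i\ind_{\{g_i>t\}}]\,E[\rho(F_i^0+t)]\,dt .
\end{align*}
Since $E[(F_i^0)^2]\le1/q_i\le2$, we have $P(|F_i^0|\le B)\ge1-2B^{-2}$. Comparing both terms below with $E[\rho(F_i^0)]$, we get
$$E[\rho(F_i^0+t)]-E[\rho(F)]\ge\alpha(1-2B^{-2})(t\wedge L)-p\beta E[g_i\wedge L].$$
Now $\sum_ip_iq_iE[g_im_i]=1$ and $\int_0^g(t\wedge L)\,dt\ge\frac12g(g\wedge L)$. Harris's inequality also gives $E[g_im_i]E[g_i\wedge L]\le E[g_im_i(g_i\wedge L)]$. It follows that
$$E[Ff(F)-f'(F)]\ge\theta\sum_ip_iq_iE[g_im_i(g_i\wedge L)]\ge\theta\lambda .\qedhere$$
\end{proof}

Here is our second main result.

\begin{thm}\label{thm2}
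Let $F\in\cS$ be standardized and put $\delta=\big|E[F|F|]\big|+\lambda$.

(i) For arbitrary inputs,
$$d_K(F,N)+d_W(F,N)+E[\Psi(W-1)]\le C\delta\log^{3/2}(e+1/\delta).$$

(ii) For Bernoulli inputs with all $p_i\le p<1/2$,
$$d_K(F,N)\ge c_p\,\delta/\log(e+1/\delta).$$

(iii) For Bernoulli inputs with all $p_i\le1/200$, we have $E[F|F|]\ge0$, and both bounds on $d_K$ hold with absolute constants and with $E[F|F|]$ in place of $\delta$. The same is true for standardized $F\in\cS_\eta$.
\end{thm}

\begin{proof}
By Lemma \ref{red} we may take $F$ elementary.

$(i)$ From (\ref{semi}) we have $\Cov(\rho_0(F),W)\le2\delta$. Put $A=\sqrt{2\log(e+1/\delta)}$. Let $h$ be $1$-Lipschitz and affine on each of $(-\infty,-A]$ and $[A,\infty)$. On either half-line $h-E[h(N)]=ux+v$ with $|v|\le3A$, and there the solution (\ref{sol}) equals $u\pm vR(|x|)$. On $[-A,A]$ we have $|f''|\le2$. Hence $|f''|\le CA^3\rho_0'$ almost everywhere. By (\ref{split}) and (\ref{newman}),
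\begin{equation}\label{affine}
|E[h(F)]-E[h(N)]|\le CA^3\Cov(\rho_0(F),W)+2\lambda\le CA^3\delta .
\end{equation}

Let $[x]_A$ denote $x$ clipped to $[-A,A]$. We have $E(|N|-A)_+\le e^{-A^2/2}\le\delta$. Applying (\ref{affine}) to $(|x|-A)_+$ therefore gives $E|F-[F]_A|\le CA^3\delta$. Applying it next to $h([x]_A)$, for an arbitrary $1$-Lipschitz $h$, gives $d_W(F,N)\le CA^3\delta$. Finally, for $\phi$ as in the definition of $\gamma$, Harris's inequality and (\ref{newman}) yield
$$\Cov(F,\phi(W))\le\Cov([F]_A,W)+E|F-[F]_A|\le CA^3\delta .$$
Thus $\varepsilon\le CA^3\delta$. Lemma \ref{conc} and Proposition \ref{master} complete this part.

$(ii)$ We first bound the lower tail by Janson's argument \cite{Jan}. Let $\psi(s)=E[e^{-sF}]$ for $s\ge0$. By (\ref{cov}) and Harris's inequality,
$$\psi'(s)\le s\sum_ip_iq_iE[g_im_ie^{-sF_i^0}]\le s\sum_ip_iq_iE[g_im_i]\,E[e^{-sF_i^0}]\le2s\psi(s).$$
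So $\psi(s)\le e^{s^2}$. Writing $d=d_K(F,N)$, we obtain
\begin{equation}\label{tail}
|P(F\le x)-P(N\le x)|\le\min(d,e^{-x^2/4}),\qquad x\le0 .
\end{equation}

Fix a locally Lipschitz function $h$ such that $h'$ has at most linear growth and $h$ agrees with a quadratic polynomial on some half-line $[x_0,\infty)$. Subtracting that polynomial does not change $E[h(F)]-E[h(N)]$, because $F$ is standardized. Integration by parts and (\ref{tail}) then give
\begin{equation}\label{test}
|E[h(F)]-E[h(N)]|\le C_h\,d\log(e/d).
\end{equation}

We use (\ref{test}) twice. The choice $h(x)=x|x|$ bounds $|E[F|F|]|$. Next let $B>2$, $L=B^2$, and let $\rho=f'$ be the identity clipped to $[-B,L-B]$. The hypotheses of Lemma \ref{feller} hold with $\beta=1$ and $\alpha=1-2/B$. As $p<1/2$, we can choose $B=B(p)$ so that $\theta>0$. The choice $h=xf-f'$, for which $E[h(N)]=0$, then bounds $\lambda$. Altogether
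$$\delta\le C_p\,d\log(e/d).$$
In particular $\delta\le C_p\sqrt d$, so that $\log(e/d)\le C_p\log(e+1/\delta)$. This proves $(ii)$.

$(iii)$ Apply Lemma \ref{feller} to $\rho_0$ with $B=2$, $L=1$, $\beta=2$ and $\alpha=R''(3)=10R(3)-3>0.045$. For $p=1/200$ we get $\theta=\alpha/4-2p>0.001$. Hence $E[F|F|]\le\delta\le CE[F|F|]$, and $(i)$ and $(ii)$ apply. The Poisson case follows from Lemma \ref{red}.
\end{proof}

In the rest of the paper, the input sequence or Poisson process may depend on $n$.

\begin{cor}\label{LF}
Let $F_n\in\cS$ be standardized.

(i) Suppose that $\lambda(F_n)\to0$, which holds if $\cL_3(F_n)\to0$. Then
$$F_n\Rightarrow N\quad\Longleftrightarrow\quad E[F_n|F_n|]\to0\quad\Longleftrightarrow\quad E|W(F_n)-1|\to0 .$$

(ii) For Bernoulli inputs with parameters at most a fixed $p<1/2$, we have $F_n\Rightarrow N$ if and only if $\lambda(F_n)\to0$ and $E|Z(F_n)-1|\to0$.

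(iii) For Bernoulli inputs with parameters at most $1/200$, and also for standardized $F_n\in\cS_\eta$, we have $F_n\Rightarrow N$ if and only if $E[F_n|F_n|]\to0$.
\end{cor}

\begin{proof}
$(i)$ If $F_n\Rightarrow N$, the $F_n^2$ are uniformly integrable, so $E[F_n|F_n|]\to0$. This condition implies the other two by Theorem \ref{thm2}$(i)$. Finally, (\ref{semi}) and Lemma \ref{red} give $|E[F|F|]|\le E|W-1|+2\lambda$.

$(ii)$ Theorem \ref{thm2}$(ii)$ shows that $\lambda(F_n)\to0$ is necessary. In view of $(i)$, it remains to prove for elementary $F$ that
$$E|Z-1|\le E|W-1|,\qquad \big|E[F|F|]\big|\le E|Z-1|+2\lambda .$$
Since $(X_i-p_i)^2=p_i^2+(1-2p_i)X_i$, the variable $Z$ is increasing, and $W-Z=\sum_ip_i(X_i-p_i)g_im_i$. Therefore $E[\Gamma(W-Z)]\ge0$ for every increasing $\Gamma$. Taking $\Gamma=\operatorname{sgn}(Z-1)$ proves the first inequality. For the second, write
$$E[Ff_0(F)]=\sum_iE\Big[(X_i-p_i)^2m_i\int_0^{g_i}\rho_0(F_i^0+t)\,dt\Big].$$
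The integrand is within $2(g_i\wedge1)$ of $\rho_0(F)$, so this expression is within $2\lambda$ of $E[\rho_0(F)Z]$.

$(iii)$ This follows from Theorem \ref{thm2}$(iii)$.
\end{proof}

\subsection{Joint convergence}

Our last result is the counterpart of the theorem of Peccati and Tudor \cite{PT}.

\begin{thm}\label{thmJ}
Fix $d$, and let $F_{n,1},\ldots,F_{n,d}$ be standardized functions of a common input. Assume one of the following:

(a) they belong to $\cS$ and the inputs are Bernoulli variables with parameters at most a fixed $p<1/2$;

(b) they belong to $\cS_\eta$;

(c) they belong to $\cS$ and $\lambda(F_{n,j})\to0$ for each $j$.

\noindent If $F_{n,j}\Rightarrow N$ for each $j$ and the covariance matrices converge to $\Sigma$, then $(F_{n,1},\ldots,F_{n,d})\Rightarrow N(0,\Sigma)$.
\end{thm}

\begin{proof}
The conditioning in Lemma \ref{red} does not depend on the function, so we may take all components elementary. By Theorem \ref{thm2}$(ii)$ it suffices to treat case (c). Corollary \ref{LF} then gives $E|W(F_{n,j})-1|\to0$. We verify the hypotheses of the martingale central limit theorem for the increments $d_i(F)=M_i-M_{i-1}=E_i'[\Delta_iM_i]$.

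Let $\omega(y)=\int_0^{|y|}(t\wedge1)\,dt$. Both $\omega(y)$ and $|y|\omega(y)$ are convex. Two applications of Jensen's inequality give
$$\lambda(F)\ge\sum_iE[U_i\,\omega(\Delta_iF)]\ge\sum_iE[U_i\,\omega(U_i)]\ge\frac12\sum_iE\big[|d_i(F)|\,\omega(d_i(F))\big].$$
Thus every component satisfies Lindeberg's condition, and so does every linear combination.

Let $F$ and $G$ be two components, possibly equal, and let $\mu_i$ be the law of $X_i$. Freeze $(X_i,X_i')$ in $U_i(F)$ and regard this pair as a coordinate. This defines a random element $u=u(X)$ of $\bigoplus_iL^2(\mu_i\otimes\mu_i)$, whose entries are nonnegative increasing functions of $X$. Define $v$ from $G$ in the same way. Then
$$V:=\sum_iE[d_i(F)d_i(G)|\cF_{i-1}]=\langle u,v\rangle,\qquad \|u\|^2=\sum_iE\big[E_i'[U_i\Delta_iF]\,\big|\,\cF_{i-1}\big].$$
Let $\Gamma=\ind_{\{V>E[V]\}}$, an increasing function. We may assume $\pi=E[\Gamma]>0$, since otherwise $V$ is constant. Applying Harris's inequality conditionally on each $\cF_{i-1}$, we find
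$$\Cov(\Gamma,\|u\|^2)\le\Cov(\Gamma,W(F))\le E|W(F)-1|.$$

By Harris's inequality again, the law of $X$ given $\Gamma=1$ stochastically dominates the law of $X$. Strassen's theorem \cite{Str} provides $X^+\ge X$ with this conditional law. For every function $Y$ we then have $\Cov(\Gamma,Y)=\pi E[Y(X^+)-Y(X)]$. Write $u^+=u(X^+)$ and $v^+=v(X^+)$. Since $0\le u\le u^+$ entrywise,
$$\pi E\|u^+-u\|^2\le\pi E\big[\|u^+\|^2-\|u\|^2\big]\le E|W(F)-1|,$$
and likewise for $v$. Also $\pi E\|v^+\|^2\le1$ and $\pi E\|u\|^2\le1$. By the Cauchy--Schwarz inequality,
\begin{align*}
\tfrac12E|V-\Cov(F,G)|=\Cov(\Gamma,V)&=\pi E\big[\langle u^+-u,v^+\rangle+\langle u,v^+-v\rangle\big]\\
&\le\sqrt{E|W(F)-1|}+\sqrt{E|W(G)-1|}.
\end{align*}
Hence the matrix of summed conditional covariances converges to $\Sigma$ in $L^1$. A square integrable martingale array that satisfies Lindeberg's condition, and whose summed conditional variances converge in probability to a constant, has the centered normal limit with that variance \cite[Corollary 3.1]{HH}. Applying this to linear combinations of the components finishes the proof.
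\end{proof}

\end{document}
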